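# Sinkhorn GANs with a Learned Latent Distribution Collapse under Arbitrarily Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luise, Pontil and Ciliberto proposed to train the latent distribution of a Sinkhorn GAN together with its generator. When the target is a low-dimensional pushforward perturbed by noise of size $\delta$, they bound the Sinkhorn risk by $O(n^{-1/2}+\delta)$. We show that no bound of this kind holds in Wasserstein distance, because their estimator collapses. For an open set of tanh generators, in every latent dimension, its Wasserstein error is $(\log\frac1\delta)^{-1+o(1)}$ however large the sample. With a one-dimensional latent space, it generates only $(\log\frac1\delta)^{1+o(1)}$ distinct points. Up to $\log\log$ factors, this is the largest error that their guarantee allows. A polylogarithmic collapse occurs for generic tanh networks of any depth with a fixed first-layer matrix. If the latent distribution is frozen at its true value, the error is polynomial in $\delta$.

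## 1 Introduction

A Sinkhorn GAN fits a pushforward measure $T_\#\eta$ to data by minimizing the Sinkhorn divergence $S_\varepsilon$ [2]. Luise, Pontil and Ciliberto [1] minimize over both the generator $T$ and the latent distribution $\eta$. They prove a learning rate $n^{-1/2}$ when the model is exact. They also show that noise of size $\delta$ adds only $O(\delta)$ to the risk [1, Cor. 4]. The sampling error of entropic losses has since been studied in much more detail [4, 5, 6], with bounds that are again stated in the entropic loss. For generative models trained with the Wasserstein distance or related metrics, bounds linear in the noise level are known [7, 8].

In this work we ask whether the guarantee of [1] can be strengthened to a Wasserstein bound, with $\delta$ replaced by any power of $\delta$. It cannot. Without noise, the joint estimator reproduces the empirical measure. With a little noise, the learned latent distribution concentrates on a small set, which does not fill out as $n$ grows.

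The closest results we know concern nonparametric maximum likelihood for mixtures. That estimator is discrete [9], and Polyanskiy and Wu [10] showed that it has $O(\log n)$ atoms for sub-Gaussian mixtures of Gaussians on the line. Minimizing the *biased* entropic cost is a problem of this type [11]. The Sinkhorn divergence is designed to remove that bias [3], and we know of no earlier quantitative collapse result for the estimator of [1]. As in [10], we count the zeros of an analytic optimality certificate. The difficulty here is that the certificate vanishes identically on noiseless data, and can do so on noisy data if the generator is affine. Bounding it from below requires the complex geometry of the network.

**Contributions.** We prove: *i)* a polylogarithmic collapse for generic tanh generators of any depth; *ii)* the rate $(\log\frac1\delta)^{-1+o(1)}$ for shallow generators with all weights trained; *iii)* upper bounds showing that this is essentially the worst possible rate, and that freezing the latent distribution avoids it.

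Sec. 2 fixes the setting. Sec. 3 introduces the certificate and two examples. Sec. 4 states the results, and Sec. 5 discusses their limits. Complete proofs are in the supplementary material.

## 2 Background

The latent space is $\mathcal Z=[-1,1]^k$, with $1\le k<d$. Data and generated points lie in a closed ball $\mathcal X\subset\mathbb R^d$ of radius $R$ about the origin. We write $W_p$ for the Wasserstein distances. For complex vectors, $x\cdot y=\sum_i x_iy_i$.

**Sinkhorn divergence.** Let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the minimum of $\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)$ over couplings $\pi$ of $\mu$ and $\nu$. Then
$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
The parameter $\varepsilon>0$ is arbitrary but fixed. In the proofs we rescale $\mathbb R^d$ so that $\varepsilon=2$, and put $S=S_2/2$. By duality, $S(\mu,\nu)=V(\mu,\nu)-\frac12V(\mu,\mu)-\frac12V(\nu,\nu)$, where
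$$V(\mu,\nu)=\max_{f,g}\ \int f\,d\mu+\int g\,d\nu-\iint e^{f(x)+g(y)+x\cdot y}\,d\mu(x)\,d\nu(y)+1.\tag{1}$$

**Potentials.** We use the following facts from [3]. The maximum in (1) is attained at $(-\log u,-\log v)$, where
$$u(x)=\int \frac{e^{x\cdot y}}{v(y)}\,d\nu(y),\qquad v(y)=\int \frac{e^{x\cdot y}}{u(x)}\,d\mu(x).\tag{2}$$
The positive pair $(u,v)$ is unique up to replacing it by $(tu,v/t)$. If $\mu=\nu$, one can take $u=v=:\alpha_\mu$. The divergence $S$ is weakly continuous, positive off the diagonal and convex in each argument. The derivatives of $V(\cdot,\nu)$ and $S(\cdot,\nu)$ at $\mu$, along the segment towards $\mu'$, are respectively
$$-\int\log u\;d(\mu'-\mu)\qquad\text{and}\qquad\int\log\frac{\alpha_\mu}{u}\;d(\mu'-\mu).\tag{3}$$
By (2), $\log u$ and $\log v$ are $R$-Lipschitz, and $u(0)v(0)=\int v(0)/v\,d\nu$. Hence $u(x)v(y)$ and $\alpha_\mu(x)$ lie between positive constants depending only on $R$, for $x,y\in\mathcal X$.

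**The joint estimator.** Let $\rho_n$ be the empirical measure of $n$ independent samples from a target $\rho$. Given a class $\mathcal T$ of generators, the estimator of [1] is
$$\hat\mu=\hat T_\#\hat\eta,\qquad(\hat T,\hat\eta)\in\operatorname*{argmin}_{T\in\mathcal T,\ \eta\in\mathcal P(\mathcal Z)}S_\varepsilon(T_\#\eta,\rho_n).\tag{4}$$
The latent class $\mathcal P(\mathcal Z)$ of all probability measures is the one chosen in [1, Sec. 5]. Our classes $\mathcal T$ consist of tanh networks with weights in a compact set. They meet the smoothness assumptions of [1], and one may also impose $T(0)=0$ as is done there.

We call $(T,\eta)$ *latent-optimal* if $T\in\mathcal T$ and $\eta$ minimizes the objective in (4) for this $T$. By convexity in $\eta$, every local minimizer of (4) is latent-optimal.

**The noisy model.** The target is $\rho=\Phi_\delta*\rho_0$, where $\rho_0=T^*_\#\eta^*$ and $T^*\in\mathcal T$. For fixed constants $M$ and $\kappa>d$, we assume:

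- $\rho_0(B(x,r))\le Mr^k$ for every ball. This holds if $T^*$ is an embedding and $\eta^*$ has a bounded density.
- $\Phi_\delta$ is supported in $B(0,\delta)$ and has density at most $\delta^{-\kappa}$. Uniform noise is an example.

Throughout,
$$\Lambda=\log(1/\delta),\qquad n\ge1/\delta,$$
and $\delta$ is sufficiently small. This threshold and the constants $c,C>0$ may depend on $\varepsilon,\mathcal T,\rho_0$ and $\kappa$. They never depend on $n$, $\delta$ or $\Phi_\delta$.

## 3 The Support of the Learned Latent Distribution

Optimality in $\eta$ confines the latent distribution to the zero set of an analytic function.

**Lemma 1 (Certificate).** *Let $(T,\eta)$ be latent-optimal and $\mu=T_\#\eta$. There are functions $p,q:\mathcal X\to[1/C,C]$ such that, with*
$$\omega=p\,\mu-q\,\rho_n,\qquad g(x)=\int e^{x\cdot y}\,d\omega(y),\qquad F=g\circ T,\tag{5}$$
*the function $F$ vanishes on the support of $\eta$. Moreover, $|g(x)|\le Ce^{R|x|}$ on $\mathbb C^d$.*

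*Proof.* Let $(u,v)$ solve (2) for $(\mu,\rho_n)$. Apply (3) with $\mu'$ the Dirac mass at $T(z)$. It shows that on $T(\mathcal Z)$ the function $\log(\alpha_\mu/u)$ is at least its $\mu$-average. It is therefore constant on the support of $\mu$. Rescale $(u,v)$ so that $u=\alpha_\mu$ there. Then $p=1/\alpha_\mu$ and $q=1/v$ satisfy the stated bounds, and (2) gives $g=\alpha_\mu-u$. ∎

The lemma says nothing if $F\equiv0$. Whether this happens depends on the generator.

**Example 1 (Affine generator).** Let $T(z)=(z,0)$, and suppose the first marginal $\nu$ of $\rho_n$ is supported in $[-1,1]$. Then $V(T_\#\eta,\rho_n)=V(\eta,\nu)$. The optimal latent distribution is $\nu$, and no collapse occurs.

**Example 2 (Two neurons).** Let $T(z)=(\tanh z,\tanh\sqrt2z)$, and suppose some data point is off the curve. Then $\omega\ne0$, so $g\not\equiv0$. For large $z$, the function $F(z)$ is a nonzero power series in $e^{-2z}$ and $e^{-2\sqrt2z}$. Different monomials decay at different rates, so $F\not\equiv0$. Hence $\eta$ has finite support.

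We now show that the number of atoms in Example 2 is at most polylogarithmic in $1/\delta$, uniformly in $n$.

## 4 The Price of Learning the Latent Distribution

**Choosing $\mathcal T$: networks of any depth.** Consider generators
$$T(z)=\Gamma\big(\tanh(Az+b)\big),\qquad A\in\mathbb R^{H\times k},\tag{6}$$
where $\Gamma:\mathbb R^H\to\mathbb R^d$ consists of any fixed number of tanh layers followed by an affine map. Call $\Gamma$ *nondegenerate* if its Jacobian has rank $d$ at the vertices of $[-1,1]^H$. When all hidden layers have width at least $d$, this excludes only a closed null set of weights, since the minors are analytic in the weights and do not all vanish identically.

**Theorem 2.** *For Lebesgue-almost every $A$, the following holds. Let $\mathcal T$ consist of networks (6) whose remaining weights range over a compact set on which $\Gamma$ is nondegenerate. Put $D=\Lambda^{(2H+3)d/(d-k)}$. With probability at least $1-e^{-cn}$, every latent-optimal pair satisfies*
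$$W_1(T_\#\eta,\rho_0)\ge c/D.$$
*If $k=1$, then on the same event $\eta$ is supported on at most $CD$ points.*

Since $W_1(\rho,\rho_0)\le\delta$, the same lower bound holds for the distance to $\rho$. The theorem includes the case $\mathcal T=\{T^*\}$, so knowing the true generator does not help.

**Choosing $\mathcal T$: shallow networks with all weights trained.** To obtain the sharp exponent, consider
$$T(z)=w_0+\sum_{i=1}^Hw_i\tanh(a_i\cdot z+b_i),\qquad H\ge d,\tag{7}$$
and put $\Pi y=(w_1\cdot y,\dots,w_k\cdot y)$. We say that $T$ is a *graph* if $\Pi\circ T$ maps a neighborhood of $\mathcal Z$ diffeomorphically onto a neighborhood of a closed axis-parallel box $Q$, with $\Pi T(\mathcal Z)$ in the interior of $Q$.

For $k=1$, this means that $w_1\cdot T'$ has no zero on $\mathcal Z$. For every $k$ it is an open condition. It holds, for instance, if $a_i$ and $w_i$ are the $i$-th coordinate vectors for $i\le k$ and $w_{k+1},\dots,w_H$ are small.

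**Theorem 3.** *Almost every network $T^*$ of the form (7) that is a graph has a neighborhood in weight space with the following property. Let $\mathcal T\ni T^*$ be any compact subset of this neighborhood. With probability at least $1-e^{-cn}$, every latent-optimal pair satisfies*
$$W_1(T_\#\eta,\rho_0)\ge\frac{c}{\Lambda\log\Lambda}.$$
*If $k=1$, then on the same event $\eta$ is supported on at most $C\Lambda\log\Lambda$ points.*

*Sketch of the proofs.* If $\max_{\mathcal Z}|F|\ge e^{-D}$, the zero set of $F$ is as sparse as that of a polynomial of degree $O(D)$ (Appendix A). Both theorems therefore reduce to a lower bound on $F$.

For Theorem 2, the noise forces $g$ to be not too small. On a complex half-plane, $F$ is a Dirichlet series with separated frequencies, and its coefficients determine $g$ in a stable way (Appendix B).

For Theorem 3, we superpose the functions $y\mapsto e^{T(z)\cdot y}$ over complex $z$ near finitely many poles of $T$. Solving a Volterra system produces a superposition that behaves like the squared distance to the range of $T$. Its integral against $\omega$ detects the noise, so $F$ cannot be too small near the poles (Appendix C). The idea of extracting information from the poles of a tanh network goes back to Fefferman [12]. ∎

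**Upper bounds.** The next result shows that Theorem 3 is nearly the worst case, and that the loss comes from learning $\eta$.

**Proposition 4.** *Let $\hat\mu$ minimize $S_\varepsilon(\cdot,\rho_n)$ over a model $\mathcal M\subset\mathcal P(\mathcal X)$ that contains $\rho_0$. With probability at least $1-\delta^c$:*

*i) for every such model, $W_1(\hat\mu,\rho_0)\le C\log\Lambda/\Lambda$;*

*ii) if $\mathcal M=\{T_\#\eta^*:T\in\mathcal T\}$ for a compact class $\mathcal T$ of tanh networks, then $W_1(\hat\mu,\rho_0)\le\delta^c$.*

**Corollary 5.** *In the setting of Theorem 3, with probability at least $1-\delta^c$, the estimator (4) satisfies*
$$\frac{c}{\Lambda\log\Lambda}\ \le\ W_1(\hat\mu,\rho)\ \le\ \frac{C\log\Lambda}{\Lambda}.$$
*If $k=1$, its support has between $c\Lambda/\log\Lambda$ and $C\Lambda\log\Lambda$ points.*

Noise, regularization and latent learning are all needed for this behavior. If $\delta=0$, then $\hat\mu=\rho_n$. If $\varepsilon=0$, the triangle inequality gives $W_2(\hat\mu,\rho_0)\le2W_2(\rho_n,\rho_0)$, whose limit as $n\to\infty$ is at most $2\delta$. If the latent distribution is frozen at $\eta^*$, Proposition 4 *ii)* applies.

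**Gaussian noise.** For noise $\mathcal N(0,\delta^4I)$, all $n$ noise vectors have norm at most $\delta$ with probability at least $1-ne^{-c/\delta^2}$. Conditionally on this event, the sample follows our model with $\kappa=2d+1$. All the conclusions above therefore hold for Gaussian noise, with probability tending to one, when $1/\delta\le n\le e^{1/\delta}$.

## 5 Conclusions

The robustness to noise proved in [1] is specific to the Sinkhorn loss. In Wasserstein distance, the worst-case noise term for the same estimator on bounded domains is $(\log\frac1\delta)^{-1+o(1)}$, and small neural networks attain it.

A factor $(\log\Lambda)^2$ separates the two sides of Corollary 5. Theorem 2 keeps the first-layer matrix fixed, and Theorem 3 is local in weight space. We have not tracked the dependence on $\varepsilon$. Finally, like the theorems of [1], ours concern exact optimization over $\eta$. They leave room for early stopping or latent smoothing to prevent the collapse.

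# Supplementary Material

Appendix A reduces collapse to a lower bound on the certificate. Appendices B and C prove Theorems 2 and 3. Appendix D proves Proposition 4 and Corollary 5. For a multi-index $\gamma$, we write $|\gamma|=\sum_i|\gamma_i|$.

## A Technical Results

We use four classical facts.

- **(F1) Two-constants theorem** [13]. Let $U\subset\mathbb C^k$ be a connected open set, $K\subset U$ a cube in $\mathbb R^k$, and $K'\subset U$ compact. There is $\theta\in(0,1)$ such that every bounded holomorphic $f$ on $U$ satisfies $\sup_{K'}|f|\le(\sup_K|f|)^\theta(\sup_U|f|)^{1-\theta}$.
- **(F2) Remez inequality** [14]. Let $K\subset\mathbb R^m$ be a convex body and let $E\subset K$ have positive volume. A polynomial $P$ of degree at most $N$ satisfies $\sup_K|P|\le(4m|K|/|E|)^N\sup_E|P|$.
- **(F3) Volume of tubes** [15]. Consider the zeros, in a ball of radius $h$ in $\mathbb R^k$, of a nonzero real polynomial of degree at most $N$. Their $r$-neighborhood has volume at most $C_k\sum_{i=1}^k(Nr)^ih^{k-i}$.
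- **(F4) Coefficient bound.** If a polynomial of degree at most $j\ge1$ is bounded by $1$ on $\mathcal X$, the absolute values of its coefficients sum to at most $C^j$. This follows from Bernstein's growth inequality and Cauchy's estimates.

By compactness, all $T\in\mathcal T$ are holomorphic and uniformly bounded on a fixed connected complex neighborhood of $\mathcal Z$. The same is then true of the certificates $F$. The next lemma is a growth-to-zero-set estimate in the spirit of [16].

**Lemma A.1.** *Let $(T,\eta)$ be latent-optimal, and suppose $\max_{\mathcal Z}|F|\ge e^{-D}$ with $D\ge1$. Then $W_1(T_\#\eta,\rho_0)\ge c/D$. If $k=1$, the support of $\eta$ has at most $CD$ points.*

*Proof.* Divide $\mathcal Z$ into cubes $K$ of small side $h$, to be fixed at the end. Until then, only $C_h$ depends on $h$. By (F1), $\max_K|F|\ge e^{-N}$ for every $K$, where $N=\lceil C_hD\rceil$.

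If $k=1$, apply Jensen's formula on the disc of radius $2h$ about a point where this maximum is attained. It shows that $F$ has at most $CN$ zeros in $K$. This gives the bound on the support.

For general $k$, let $P$ be the Taylor polynomial of $F$ of degree $N$ at the center of $K$. Then $|F-P|\le\beta:=(Ch)^N$ on $K$. For small $h$ we have $\max_K|P|\ge e^{-N}/2>\beta$. The zeros of $F$ in $K$ lie in $E=\{z\in K:|P(z)|\le\beta\}$, and (F2) gives
$$|E|/|K|\le4k(2e^N\beta)^{1/N}\le Ch.$$

Divide $K$ into cells of side $r=h/\lceil N/h\rceil$. A cell that meets $E$ is either contained in $E$ or meets the zero set of the nonzero polynomial $P^2-\beta^2$. By (F3), cells of the second kind have total volume at most $Ch|K|$. Summing over $K$, at most $Chr^{-k}$ cells meet the support of $\eta$.

Since $T$ is $C$-Lipschitz, the $r$-neighborhood of the image of a cell has $\rho_0$-mass at most $Cr^k$. So the $r$-neighborhood of the support of $T_\#\eta$ has $\rho_0$-mass at most $Ch$. Fix $h$ so that this is at most $1/2$. Then $W_1(T_\#\eta,\rho_0)\ge r/2\ge c/D$. ∎

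## B Networks of Any Depth

Enlarge $\mathcal X$ so that it contains $\Gamma([-1,1]^H)$ for every network in $\mathcal T$. We first bound $g$ from below, using the auxiliary-polynomial method of transcendence theory.

**Lemma B.1.** *Fix $r_1>0$. With probability at least $1-e^{-cn}$, every latent-optimal pair and every $x_0\in\mathcal X$ satisfy*
$$\sup\{|g(x)|:x\in\mathbb C^d,\ |x-x_0|\le r_1\}\ge e^{-m},\qquad m=C\Lambda^{d/(d-k)}.$$

*Proof.* Let $j=\lceil C_1\Lambda^{k/(d-k)}\rceil$, with $C_1$ chosen below. Call a real polynomial $P$ on $\mathbb R^d$ *normalized* if $\deg P\le j$ and $\max_{\mathcal X}|P|=1$.

*No normalized polynomial is very small on the data.* By (F2), the set $\{y\in\mathcal X:|P(y)|\le\delta^{(\kappa+1)j}\}$ has volume at most $C\delta^{\kappa+1}$. Since $\rho$ has density at most $C\delta^{-\kappa}$, its $\rho$-mass is at most $1/4$. These sets form a class of VC dimension $O(j^d)$, which is at most polylogarithmic in $n$. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-cn}$ they all have $\rho_n$-mass at most $1/2$. On this event, every normalized $P$ satisfies
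$$\int P^2\,d\rho_n\ge\tfrac12e^{-2(\kappa+1)j\Lambda}.\tag{8}$$

*Some normalized polynomial is much smaller on $T(\mathcal Z)$.* Cover $\mathcal Z$ by a fixed number of polydiscs with real centers, such that $T$ is holomorphic and bounded on their doubles. Requiring $P\circ T$ to vanish to order $N$ at all the centers imposes at most $CN^k$ real linear conditions. Polynomials of degree at most $j$ form a space of dimension at least $j^d/d!$. So there is a normalized solution with $N=\lfloor cj^{d/k}\rfloor$.

By (F4) and the Schwarz lemma, $|P\circ T|\le C^j2^{-N}$ on $\mathcal Z$. Since $j^{d/k}\ge C_1^{(d-k)/k}j\Lambda$, a large enough $C_1$ gives
$$\max_{\mathcal Z}|P\circ T|\le e^{-(\kappa+2)j\Lambda}.\tag{9}$$

For this $P$, equations (5), (8) and (9) yield
$$|P(\partial)^2g(x_0)|=\Big|\int P(y)^2e^{x_0\cdot y}\,d\omega(y)\Big|\ge c\,e^{-2(\kappa+1)j\Lambda}.$$
By (F4) and Cauchy's estimates, the left side is at most $(Cj)^{2j}$ times the supremum in the statement. The lemma follows because $\log j\le C\Lambda$ and $j\Lambda\le C\Lambda^{d/(d-k)}$. ∎

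**Proof of Theorem 2.** Let $a=(a_1,\dots,a_H)$ be the first column of $A$. By the Borel–Cantelli lemma, almost every $a$ satisfies
$$|\gamma\cdot a|\ge c|\gamma|^{-H}\qquad\text{for all }\gamma\in\mathbb Z^H\setminus\{0\}.\tag{10}$$
Since tanh is odd, we may change signs in the first layer and in the input of $\Gamma$ so that all $a_i>0$. This preserves nondegeneracy. Put $f(x)=g(T(x,0,\dots,0))$.

*Step 1: a Dirichlet series.* For a large constant $x_1$, let $\beta_i=e^{-2(a_ix_1+b_i)}$ and define
$$\mathbf T(\zeta)=\Gamma\Big(\frac{1-\beta_1\zeta_1}{1+\beta_1\zeta_1},\dots,\frac{1-\beta_H\zeta_H}{1+\beta_H\zeta_H}\Big).$$
Then $T(x,0,\dots,0)=\mathbf T(\zeta)$ when $\zeta_i=e^{-2a_i(x-x_1)}$. Fix $x_1$ so that $\mathbf T$ is holomorphic and bounded on $\{|\zeta_i|\le e^{1+4a_i}\}$, uniformly over $\mathcal T$.

Write $g\circ\mathbf T=\sum_{\gamma\in\mathbb N^H}G_\gamma\zeta^\gamma$. Then $|G_\gamma|\le Ce^{-|\gamma|}$, and
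$$f(x)=\sum_\gamma G_\gamma\,e^{-\lambda_\gamma(x-x_1)},\qquad\lambda_\gamma=2\,\gamma\cdot a,$$
is holomorphic and bounded by $C$ on $\{\operatorname{Re}x>x_1-2\}$.

*Step 2: one coefficient is not too small.* The differential of $\mathbf T$ at $0$ has rank $d$. By compactness, the image of the unit polydisc contains a complex ball of fixed radius $r_1$ about $\mathbf T(0)\in\mathcal X$. On the event of Lemma B.1,
$$e^{-m}\le\sum_\gamma|G_\gamma|\le C\max_\gamma|G_\gamma|^{1/2}.$$
As $m$ is large, some $\gamma_0$ has $|G_{\gamma_0}|\ge e^{-3m}$. Necessarily $|\gamma_0|\le4m$.

*Step 3: isolating that coefficient.* Let $X$ be a centered Gaussian variable with standard deviation $\sigma=C_2m^{H+1/2}$. Then
$$\mathbb E\big[f(x_1+\mathrm iX)\,e^{\mathrm i\lambda_{\gamma_0}X}\big]=\sum_\gamma G_\gamma\,e^{-\sigma^2(\lambda_\gamma-\lambda_{\gamma_0})^2/2}.$$
On the right, the terms with $|\gamma|>4m$ contribute $O(m^He^{-4m})$. By (10), the remaining terms with $\gamma\ne\gamma_0$ contribute $O(e^{-4m})$ if $C_2$ is large. On the left, the event $|X|>3\sigma\sqrt m$ contributes $O(e^{-4m})$. So there is a real $s$ with
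$$|s|\le Cm^{H+1},\qquad|f(x_1+\mathrm is)|\ge\tfrac12e^{-3m}.$$

*Step 4: returning to $\mathcal Z$.* Let $I=\{x_1-1+\mathrm iy:|y|\le1\}$. The Poisson inequality on the half-plane $\operatorname{Re}x>x_1-1$ gives
$$\log\frac{|f(x_1+\mathrm is)|}{C}\le\frac{c}{1+s^2}\,\log\frac{\sup_I|f|}{C}.$$
Thus $\sup_I|f|\ge\exp(-Cm^{2H+3})$. Now apply (F1) on the union of $\{\operatorname{Re}x>x_1-2\}$ and a fixed thin rectangle around $[-1,x_1]$. We obtain
$$\max_{\mathcal Z}|F|\ge\max_{[-1,1]}|f|\ge\exp(-Cm^{2H+3}).$$
Lemma A.1 completes the proof. ∎

## C Shallow Networks

We prove Theorem 3. All constants are uniform over a neighborhood of $T^*$ in weight space. We shrink this neighborhood finitely many times, independently of $\delta$ and $n$.

**Step 1: choosing poles.** For almost every $T^*$, the vectors $a_1,\dots,a_k$ form a basis of $\mathbb R^k$, and $w_1,\dots,w_d$ form a basis of $\mathbb R^d$. For $l\in\mathbb Z$, define $z_l\in\mathbb C^k$ by
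$$a_1\cdot z_l+b_1=\mathrm i\pi(l+\tfrac12),\qquad a_i\cdot z_l+b_i=\mathrm i\pi/2\quad(2\le i\le k).$$
The first $k$ neurons have poles at $z_l$. For $i>k$ we have $a_i\cdot z_l+b_i=\xi_i+\mathrm i\pi\theta_il$, where $\theta_i$ is the first coordinate of $a_i$ in the basis $a_1,\dots,a_k$.

For almost every $T^*$, all $\operatorname{Re}\xi_i$ are nonzero and $1,\theta_{k+1},\dots,\theta_H$ are rationally independent. We assume all these conditions, none of which involves $w_0$. The other neurons are then regular at $z_l$, and we set
$$\tau_l=w_0+\sum_{i>k}w_i\tanh(\xi_i+\mathrm i\pi\theta_il).$$

Choose an orthonormal basis of $\ker\Pi\subset\mathbb R^d$, continuously in the weights. For $x\in\mathbb C^d$, let $x^\perp\in\mathbb C^{d-k}$ list the products of $x$ with these basis vectors.

By Kronecker's theorem, the points $(\tanh(\xi_i+\mathrm i\pi\theta_il))_{i>k}$ are dense in a product of circles. No nonzero polynomial vanishes on such a product. Since the $w_i^\perp$ with $i>k$ span $\mathbb C^{d-k}$, no nonzero polynomial vanishes at all the $\tau_l^\perp$. Hence there is a finite set $\mathcal L\subset\mathbb Z$ for which the matrix
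$$\big((\tau_l^\perp)^\beta\big)_{|\beta|\le2,\ l\in\mathcal L}\tag{11}$$
is square and invertible. Fix $\mathcal L$. For all $T$ near $T^*$, this matrix is still defined and has a bounded inverse.

Near $z_l$, use the coordinates $\zeta_i=\tanh(a_i\cdot(z-z_l))$ for $i\le k$, with inverse $z=z_l(\zeta)$. Since $\tanh(x+\mathrm i\pi/2)=1/\tanh x$,
$$T(z_l(\zeta))=\sum_{i\le k}\frac{w_i}{\zeta_i}+\tau_l(\zeta).\tag{12}$$
Here $\tau_l(0)=\tau_l$, and $\tau_l(\cdot)$ is holomorphic and bounded on a fixed polydisc $\{|\zeta_i|\le2r_0\}$ on which the other neurons have no poles. Expand
$$e^{\tau_l(\zeta)\cdot y}=\sum_{\gamma\in\mathbb N^k}E_{l\gamma}(y)\,\zeta^\gamma.$$
On bounded subsets of $\mathbb C^d$, the functions $E_{l\gamma}$ and their derivatives of order at most three are bounded by $Cr_0^{-|\gamma|}$.

**Step 2: a test function.** We use the graph condition. The inverse of $\Pi\circ T^*$ is analytic near $Q$. It therefore extends holomorphically to a neighborhood of the closure of a product $\Omega$ of thin ellipses, with foci at the endpoints of the sides of $Q$.

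By the implicit function theorem, for $T$ near $T^*$ the map $\Pi\circ T$ has a nearby holomorphic inverse $\chi$ on $\Omega$, which depends smoothly on the weights. Put $Y=T\circ\chi$. Every real $y$ with $s:=\Pi y\in Q$ can be written as
$$y=Y(s)+t,\qquad t=t(y)\in\ker\Pi.$$
Points of $T(\mathcal Z)$ have $s\in Q$ and $t=0$.

Let $s^0$ be the center of $Q$. Let $J_i$ denote integration in the variable $s_i$, starting from $s_i^0$. For bounded holomorphic $f$ on $\Omega$, define
$$\Psi_lf(y)=\sum_\gamma E_{l\gamma}(y)\,(J^\gamma f)(\Pi y).$$
The series converges because $\|J^\gamma\|\le C^{|\gamma|}/\gamma!$ in the supremum norm.

We seek $\psi=\sum_{l\in\mathcal L}\Psi_lf_l$ that agrees with $|t|^2$ to second order at $t=0$. This is the system
$$\sum_{l\in\mathcal L}\sum_\gamma(\partial_t^\beta E_{l\gamma})(Y(s))\,(J^\gamma f_l)(s)=\partial_t^\beta|t|^2\Big|_{t=0},\qquad|\beta|\le2,\quad s\in\Omega.\tag{13}$$
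The terms with $\gamma=0$ multiply $(f_l)$ by the matrix with entries $(\tau_l^\perp)^\beta e^{\tau_l\cdot Y(s)}$. By (11), this matrix has a bounded holomorphic inverse on $\Omega$.

In the norm $\sup_\Omega e^{-\lambda\sum_i|s_i-s_i^0|}|f(s)|$, each $J_i$ has norm at most $1/\lambda$. The terms with $\gamma\ne0$ therefore form an operator of norm at most $C\sum_{\gamma\ne0}(r_0\lambda)^{-|\gamma|}$. For a large constant $\lambda$, a Neumann series solves (13) with $\sup_\Omega|f_l|\le C$.

Taylor's formula in $t$ now gives a constant $c_1>0$ such that
$$\psi=0\ \text{ on }T(\mathcal Z),\qquad\operatorname{Re}\psi(y)\ge\tfrac12|t(y)|^2\ \text{ if }\Pi y\in Q\text{ and }|t(y)|\le c_1.\tag{14}$$
Shrink the neighborhood of $T^*$ and take $\delta$ small. Then every $y$ in the support of $\rho$ satisfies the last two conditions, for every $T$ in the neighborhood.

**Step 3: the test function detects the noise.** For fixed $T$, the set $\{y:\Pi y\in Q,\ |t(y)|\le2\delta^{\kappa+1}\}$ has volume at most $C\delta^{\kappa+1}$, and hence $\rho$-mass at most $1/4$. By Hoeffding's inequality, its $\rho_n$-mass exceeds $1/2$ with probability at most $e^{-n/8}$.

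The quantity $|t(y)|$ is Lipschitz in the weights. Take a union bound over a net of mesh $c\delta^{\kappa+1}$, which has at most $n^C$ points. With probability at least $1-e^{-cn}$, for every $T\in\mathcal T$ at least half of the data satisfy $|t(y)|\ge\delta^{\kappa+1}$. On this event, (5) and (14) give, for every latent-optimal pair,
$$\Big|\int\psi\,d\omega\Big|\ge c\,\delta^{2\kappa+2}.$$

Truncating Chebyshev expansions gives polynomials $P_l$, of degree at most $m$ in each variable, with $|f_l-P_l|\le Ce^{-cm}$ on a smaller product of ellipses around $Q$. Then $|\Psi_l(f_l-P_l)|\le Ce^{-cm}$ on the support of $\omega$. Choose $m=\lceil C\Lambda\rceil$ with $C$ large. For some $l\in\mathcal L$,
$$\Big|\int\Psi_lP_l\,d\omega\Big|\ge c\,\delta^{2\kappa+2}.\tag{15}$$

**Step 4: the certificate near a pole.** Write $P_l(s)=\sum_\beta p_\beta(s-s^0)^\beta$, and put $\tilde P(\zeta)=\sum_\beta\beta!\,p_\beta\zeta^\beta$. Cauchy's estimates give $|p_\beta|\le C^{1+|\beta|}$. Also $\beta!\le m^{|\beta|}$ for every term that occurs. Hence $|\tilde P|\le C$ on the torus $\mathbb T_r=\{|\zeta_1|=\dots=|\zeta_k|=r\}$, where $r=c/m<r_0$.

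The average over $\mathbb T_r$ of $\beta!\,\zeta^{\beta+\gamma}e^{\sum_i(s_i-s_i^0)/\zeta_i}$ equals
$$\frac{\beta!}{(\beta+\gamma)!}(s-s^0)^{\beta+\gamma}=J^\gamma(s-s^0)^\beta.$$
Together with (12), this shows that $\Psi_lP_l(y)$ is the average over $\mathbb T_r$ of
$$\tilde P(\zeta)\;e^{-\sum_is_i^0/\zeta_i}\;e^{T(z_l(\zeta))\cdot y}.$$
Integrating against $\omega$ turns the last factor into $F(z_l(\zeta))$. Put $\mathsf M(r)=\max_{\mathbb T_r}|F\circ z_l|$. From (15) we obtain
$$\mathsf M(r)\ge c\,e^{-C/r}\delta^{2\kappa+2}\ge e^{-C\Lambda}.$$

**Step 5: returning to $\mathcal Z$.** By (12) and the growth bound on $g$, we have $\mathsf M(r/e)\le e^{C\Lambda}$. Hadamard's three-circles theorem, applied on punctured complex lines through $\zeta=0$, shows that $\log\mathsf M$ is convex in the logarithm of the radius. Thus
$$\mathsf M(r)\le\mathsf M(r/e)^{1-\vartheta}\,\mathsf M(r_0)^{\vartheta},\qquad\vartheta=\frac1{\log(er_0/r)}\ge\frac c{\log\Lambda}.$$
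It follows that $\mathsf M(r_0)\ge e^{-C\Lambda\log\Lambda}$.

The poles of the neurons of $T^*$ form a locally finite union of complex hyperplanes, whose complement is connected. Choose a connected open set $U$, relatively compact in this complement, that contains $\mathcal Z$ and the tori $z_l(\mathbb T_{r_0})$ of $T^*$ for $l\in\mathcal L$. For $T$ near $T^*$, the certificate is holomorphic and bounded by $C$ on $U$, and the corresponding tori stay in a fixed compact subset of $U$. By (F1),
$$\max_{\mathcal Z}|F|\ge e^{-C\Lambda\log\Lambda}.$$
Lemma A.1 completes the proof. ∎

## D Upper Bounds

For $\mu,\nu\in\mathcal P(\mathcal X)$, put $\tilde\mu=\mu/\alpha_\mu$ and define the Hilbertian distance
$$\mathsf h(\mu,\nu)^2=\iint e^{x\cdot y}\,d(\tilde\mu-\tilde\nu)(x)\,d(\tilde\mu-\tilde\nu)(y)=\sum_\gamma\frac1{\gamma!}\Big(\int x^\gamma\,d(\tilde\mu-\tilde\nu)\Big)^2.$$
Then
$$\tfrac12\mathsf h(\mu,\nu)^2\le S(\mu,\nu)\le R\,W_1(\mu,\nu).\tag{16}$$
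The first inequality is due to [3]. It follows by inserting $(-\log\alpha_\mu,-\log\alpha_\nu)$ in (1). The second holds because, by (3), $V$ is $R$-Lipschitz for $W_1$ in each argument.

**Lemma D.1.** *For every integer $j\ge1$,*
$$W_1(\mu,\nu)\le\frac Cj+C^j\sqrt{j!}\;\mathsf h(\mu,\nu),\qquad\sup_{|x|\le1}\Big|\int e^{x\cdot y}\,d(\mu-\nu)(y)\Big|\le C\,\mathsf h(\mu,\nu).$$

*Proof.* By (2) and the Cauchy–Schwarz inequality, $|\alpha_\mu-\alpha_\nu|\le C\mathsf h$ on $B(0,R+1)$. For any continuous $f$,
$$\int f\,d(\mu-\nu)=\int f\,(\alpha_\mu-\alpha_\nu)\,d\tilde\mu+\int f\alpha_\nu\,d(\tilde\mu-\tilde\nu).$$
The first term is at most $C\mathsf h\max_{\mathcal X}|f|$.

Let $f$ be $1$-Lipschitz with $f(0)=0$. Jackson's theorem approximates $f\alpha_\nu$ within $C/j$ on $\mathcal X$ by a polynomial of degree at most $j$. By (F4), the second term is at most $C/j+C^j\sqrt{j!}\,\mathsf h$. This proves the first bound.

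For $f(y)=e^{x\cdot y}$, the second term equals $\int(\alpha_\mu-\alpha_\nu)(x+y)\,d\tilde\nu(y)$. This proves the second bound. ∎

**Proof of Proposition 4.** By optimality, $S(\hat\mu,\rho_n)\le S(\rho_0,\rho_n)$. The triangle inequality for $\mathsf h$ and (16) give
$$\mathsf h(\hat\mu,\rho_0)\le C\,W_1(\rho_0,\rho_n)^{1/2}.$$
Rounding to a grid of mesh $n^{-1/(d+2)}$ shows that $\mathbb E\,W_1(\rho_0,\rho_n)\le C(\delta+n^{-1/(d+2)})$. Since $n\ge1/\delta$, Markov's inequality gives $\mathsf h(\hat\mu,\rho_0)\le\delta^c$ with probability at least $1-\delta^c$. Part *i)* follows from Lemma D.1 with $j=\lfloor c\Lambda/\log\Lambda\rfloor$.

For *ii)*, let $\theta$ denote the weights and put $\mu_\theta=(T_\theta)_\#\eta^*$. The function
$$\mathcal E(\theta)=\int_{|x|\le1}\Big(\int e^{x\cdot y}\,d(\mu_\theta-\rho_0)(y)\Big)^2dx$$
is real-analytic on the whole weight space, and vanishes exactly when $\mu_\theta=\rho_0$. The Łojasiewicz inequality [17] gives $\operatorname{dist}(\theta,\mathcal E^{-1}(0))\le C\mathcal E(\theta)^c$ on compact sets. The map $\theta\mapsto\mu_\theta$ is Lipschitz for $W_1$ on bounded sets. Hence, by Lemma D.1,
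$$W_1(\mu_\theta,\rho_0)\le C\,\mathcal E(\theta)^c\le C\,\mathsf h(\mu_\theta,\rho_0)^{2c}.$$
This proves *ii)* after decreasing $c$. ∎

**Proof of Corollary 5.** Combine Theorem 3, Proposition 4 *i)* and $W_1(\rho,\rho_0)\le\delta$. It remains to bound the size of the support from below when $k=1$. If $\hat\mu$ is supported on $N$ points, their $(2MN)^{-1}$-neighborhood has $\rho_0$-mass at most $1/2$. Hence $W_1(\hat\mu,\rho_0)\ge(4MN)^{-1}$, and the upper bound on $W_1$ gives $N\ge c\Lambda/\log\Lambda$. ∎
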